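# A SHORT PROOF OF THE CONVEX ERROR BOUND FOR ADAPTIVE OVER-THE-AIR FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive over-the-air federated learning (ADOTA-FL) applies an AdaGrad-type update to gradients aggregated through a noisy fading channel. Wang, Chen, Yang, and Quek stated an error bound for this method, assuming convex losses and bounded iterates. Their argument combines an induction lemma, a telescoping sum of weighted distances, and a moment calculation for the channel. We prove the same inequality, with the same constant, in a few lines from convexity and the Cauchy–Schwarz inequality. The proof needs one condition relating the constants. This condition is missing from the printed statement, but follows from two conventions that the original argument uses. Under nondegenerate Gaussian noise it is also necessary: whenever it is violated, the bound fails on some instance already at the first round. Since the proof never uses the update rule, it covers every momentum factor and learning rate schedule.

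***Index Terms***— Federated learning, over-the-air computing, AdaGrad, convex optimization, error bound.

## 1. INTRODUCTION

Federated learning (FL) lets a group of clients train a common model without pooling their data [1]. In a wireless network, much of its cost lies in uploading the local updates. Analog over-the-air (A-OTA) aggregation reduces this cost by letting the channel add up simultaneous transmissions [2, 3]. In exchange, the server sees a gradient corrupted by fading and noise.

Wang et al. [6] combined A-OTA aggregation with the coordinate-wise learning rates of AdaGrad [4, 5]. Their main theorem bounds the optimality gap of the resulting method, ADOTA-FL, by the accumulated squared gradients of a convex objective. Their argument expands the distance to the optimum in a time-varying norm and telescopes it. It then controls the remainder by an induction lemma and averages over the channel. This closely parallels the analysis of private adaptive optimization by Li et al. [7], which builds on Mukkamala and Hein [8]. The later journal article [9] addresses a different problem, namely stationarity for smooth nonconvex losses under heavy-tailed interference.

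However, both sides of the bound in [6] are evaluated along the same trajectory, and the right side involves the true gradients rather than the received ones. This raises a question: *how much of the algorithm is needed to prove the bound?*

We show that boundedness of the iterates is all that is needed. Our proof gives the printed inequality under the two conventions used in the argument of [6]: the constant $D$ in the bound dominates the distance to the optimum, and the fading has unit mean. More generally, it works under the single condition (9) below. Some condition is unavoidable, because the printed statement is false if $D$ and the fading law are both left arbitrary.

The inequalities we use are classical. Bounding the contribution of one round by a diameter times a gradient norm is a standard device in online learning; see, e.g., Orabona and Pál [10]. Closest in spirit is a remark of Kotłowski [11, Sec. 4.1]. In a different setting, he uses Cauchy–Schwarz to show that a trivial algorithm attains a data-dependent regret bound carrying an extra factor $\sqrt T$. Our contribution is to recognize that the theorem of [6] is of this kind, and to determine the constants for which it holds. We know of no earlier proof of it along these lines.

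## 2. SYSTEM MODEL

We use the model of [6], with one server and $N$ clients. Client $n$ holds a convex differentiable loss $f_n:\mathbb R^d\to\mathbb R$, and the common goal is to solve

$$
\min_{\boldsymbol w\in\mathbb R^d}\ f(\boldsymbol w)=\frac1N\sum_{n=1}^N f_n(\boldsymbol w). \tag{1}
$$

Let $\boldsymbol w^*$ be a minimizer and put $f^*=f(\boldsymbol w^*)$. We write $a^j$ for the $j$-th entry of a vector $\boldsymbol a$, and $\partial_j f$ for the $j$-th entry of $\nabla f$. Squares, roots, and quotients of vectors act entry by entry.

## 3. ADAPTIVE OVER-THE-AIR FEDERATED LEARNING

This section recalls the method. As in the analysis of [6], the rounds are numbered $t=1,\dots,T$. Training starts from a model $\boldsymbol w_1$ with $\boldsymbol\Delta_0=\boldsymbol v_0=\boldsymbol 0$.

*1) Local Model Training:* Each client $n$ receives $\boldsymbol w_t$ and computes $\nabla f_n(\boldsymbol w_t)$.

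*2) Analog Gradient Aggregation:* The clients transmit simultaneously, and the server observes

$$
\boldsymbol g_t=\frac1N\sum_{n=1}^N\boldsymbol g_{t,n},\qquad 
\boldsymbol g_{t,n}=h_{t,n}\nabla f_n(\boldsymbol w_t)+\boldsymbol\xi_t. \tag{2}
$$

The fading coefficients $h_{t,n}$ are i.i.d. with mean $\mu_{\rm c}$ and variance $\sigma_{\rm c}^2$. The entries of $\boldsymbol\xi_t$ are i.i.d. centered Gaussians with standard deviation $\sigma_{\rm n}\ge0$. Fading and noise are independent of each other and of the past.

*3) Global Model Update:* Given a momentum factor $\beta\in[0,1)$, learning rates $\eta_t>0$, and a constant $\tau>0$, the server computes

$$
\boldsymbol\Delta_t=\beta\boldsymbol\Delta_{t-1}+(1-\beta)\boldsymbol g_t,\qquad 
\boldsymbol v_t=\boldsymbol v_{t-1}+\boldsymbol\Delta_t^2, \tag{3}
$$

$$
\boldsymbol w_{t+1}=\boldsymbol w_t-\eta_t\frac{\boldsymbol\Delta_t}{\sqrt{\boldsymbol v_t}+\tau}. \tag{4}
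$$

The argument in [6] is written for $\beta=0$ and $\eta_t=\eta_1/\sqrt t$. Our upper bound needs neither restriction.

## 4. ANALYSIS

In this section, we state the bound and then identify the constants for which it is valid. The hypotheses of [6] are as follows, each understood almost surely.

**Assumption 1.** *The iterates satisfy $\|\boldsymbol w_t-\boldsymbol w^*\|_2\le C$ for $1\le t\le T$, where $C$ is a constant.*

**Assumption 2.** *The scaled gradients satisfy $\|\boldsymbol g_{t,n}/(\sqrt{\boldsymbol v_t}+\tau)\|_2\le D$ for $1\le t\le T$ and $1\le n\le N$, where $D$ is a constant.*

Define the accumulated squared gradients

$$
\tilde v_T^j=\sum_{t=1}^T\big(\partial_jf(\boldsymbol w_t)\big)^2 \tag{5}
$$

and the constants

$$
\rho=\sqrt{\mu_{\rm c}^2+\sigma_{\rm c}^2},\qquad G=\frac{D^2}{2\eta_1}+\frac{\eta_1}{2}. \tag{6}
$$

The conclusion of [6, Theorem 1] is

$$
\min_{1\le t\le T}\mathbb E[f(\boldsymbol w_t)]-f^*\le\frac{G}{\sqrt T}\sum_{j=1}^d\mathbb E\left[\sqrt{(\mu_{\rm c}^2+\sigma_{\rm c}^2)\,\tilde v_T^j+\sigma_{\rm n}}+\tau\right]. \tag{7}
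$$

Two conventions enter its derivation without appearing in its statement. First, [6, Eqs. (27), (30)] use $D$ to bound the entries of $\boldsymbol w_t-\boldsymbol w^*$. This agrees with the notation of [7], where the roles of the letters $C$ and $D$ are reversed. Second, [6, Eq. (22)] treats $\boldsymbol g_t$ as an unbiased gradient, which amounts to $\mu_{\rm c}=1$. That setting is case (a) below.

**Theorem 1.** *Let $f$ be convex and differentiable. Let Assumption 1 hold, or just its weaker form $\|\boldsymbol w_t-\boldsymbol w^*\|_\infty\le C$. Then, for any momentum factor and learning rates, almost surely*

$$
\frac1T\sum_{t=1}^T\big(f(\boldsymbol w_t)-f^*\big)\le\frac{C}{\sqrt T}\sum_{j=1}^d\sqrt{\tilde v_T^j}. \tag{8}
$$

*Consequently, (7) holds, even with $\sigma_{\rm n}$ and $\tau$ deleted from its right side, whenever*

$$
\rho\,G\ge C. \tag{9}
$$

*Condition (9) is met for every $\eta_1>0$ in each of the following cases:*

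*(a) $D\ge C$ and $\mu_{\rm c}=1$;*

*(b) more generally, $\rho>0$ and $D\ge C/\rho$.*

*Proof.* See Appendix A.1. □

Assumption 2 only asks that some constant $D$ exist, and it remains true when $D$ is enlarged. Hence, for any fading law with $\rho>0$, Assumptions 1 and 2 alone give (7) with the admissible constant $\max\{D,C/\rho\}$. The next result shows that an arbitrary admissible constant will not do.

**Proposition 1.** *Let $\beta=0$. Fix $T\ge1$, the learning rates, $\tau$, the fading law, $\sigma_{\rm n}$, and constants $C>0$ and $D\ge1$. Put $S=\sum_{t=1}^{T-1}\eta_t$. If*

$$
\rho\,G<C-2S, \tag{10}
$$

*then there is a smooth convex problem with $N=d=1$ on which ADOTA-FL satisfies Assumptions 1 and 2 but violates (7).*

*Proof.* See Appendix A.2. □

For $T=1$ we have $S=0$, so (10) is exactly the negation of (9). Thus, for $\beta=0$ and $D\ge1$, *the bound (7) holds for all horizons and all instances satisfying the assumptions if and only if (9) holds.*

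The restriction $D\ge1$ is automatic when $\beta=0$ and $\sigma_{\rm n}>0$. Indeed, averaging Assumption 2 over $n$ at $t=1$ gives $|g_1^j|/(|g_1^j|+\tau)\le D$ almost surely, and the Gaussian noise makes $g_1^j$ unbounded.

Besides being shorter, the direct proof avoids a gap in the original route. That route must pass from the received gradients back to the true ones, using the second moment

$$
\mathbb E\big[(g_t^j)^2\mid\boldsymbol w_t\big]=\mu_{\rm c}^2\big(\partial_jf(\boldsymbol w_t)\big)^2+\frac{\sigma_{\rm c}^2}{N^2}\sum_{n=1}^N\big(\partial_jf_n(\boldsymbol w_t)\big)^2+\sigma_{\rm n}^2. \tag{11}
$$

The middle term is bounded in [6, Eq. (36)] through the global gradient, which fails when the local gradients cancel. Moreover, the last term sums over the rounds to $T\sigma_{\rm n}^2$, whereas (7) contains only $\sigma_{\rm n}$. Our proof never introduces $\boldsymbol g_t$, so it yields the printed noise term and allows heterogeneous clients.

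The proof also clarifies what (7) means. It applies to any sequence satisfying Assumption 1, including one that stays at a non-optimal point. Therefore (7) does not by itself establish convergence. It yields a rate only together with a separate estimate on the growth of $\sum_j\mathbb E\big[(\tilde v_T^j)^{1/2}\big]$.

## 5. NUMERICAL EXAMPLE

We illustrate the two conventions on an instance that can be evaluated by hand. Take $N=d=T=1$, $f(w)=w^2/2$, $w_1=C=4$, $\beta=0$, and $\tau=1$. Let the channel be noiseless with constant gain $\mu_{\rm c}>0$, and set $\eta_1=D$, so that $G=D$. Both assumptions hold for every $D\ge1$. The left side of (7) equals $8$, and the right side equals $D(4\mu_{\rm c}+1)$.

| Setting | $D$ | $\mu_{\rm c}$ | Right side of (7) | Does (7) hold? |
|---|---|---|---|---|
| Both conventions | 4 | 1 | 20 | Yes |
| $D$ does not bound the distance | 1 | 1 | 5 | No |
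| Fading is not normalized | 4 | 1/8 | 6 | No |

Hence neither convention can simply be dropped.

## 6. CONCLUSION

We gave a short proof of the ADOTA-FL error bound for convex losses and bounded iterates. It holds under the condition $\rho G\ge C$, which covers the setting of the original argument and is necessary in the sense of Proposition 1. The proof uses no induction, weighted norms, telescoping, or channel moments. It also shows that the bound is a property of bounded trajectories of a convex function, so any benefit of adaptivity has to be established by other means.

## A. APPENDIX

### A.1. Proof of Theorem 1

Apply, in this order, convexity, the bound $\|\boldsymbol w_t-\boldsymbol w^*\|_\infty\le C$, and the Cauchy–Schwarz inequality in $t$:

$$
\begin{aligned}
\sum_{t=1}^T\big(f(\boldsymbol w_t)-f^*\big)
&\le\sum_{t=1}^T\langle\nabla f(\boldsymbol w_t),\boldsymbol w_t-\boldsymbol w^*\rangle\\
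&\le C\sum_{j=1}^d\sum_{t=1}^T|\partial_jf(\boldsymbol w_t)|
\ \le\ C\sqrt T\sum_{j=1}^d\sqrt{\tilde v_T^j}.
\end{aligned} \tag{12}
$$

Dividing by $T$ gives (8). Now take expectations. Since a minimum is at most an average, and $C\le\rho G$ by (9),

$$
\min_{1\le t\le T}\mathbb E[f(\boldsymbol w_t)]-f^*\le\frac{G}{\sqrt T}\sum_{j=1}^d\mathbb E\left[\sqrt{\rho^2\,\tilde v_T^j}\right]. \tag{13}
$$

This implies (7), because $\sigma_{\rm n}\ge0$ and $\tau>0$.

Finally, $G-D=(D-\eta_1)^2/(2\eta_1)\ge0$, so in case (b) we have $\rho G\ge\rho D\ge C$. Case (a) is contained in case (b), since $\mu_{\rm c}=1$ gives $\rho\ge1$. □

### A.2. Proof of Proposition 1

By (10), we can choose $\varepsilon$ with $0<\varepsilon<C-2S-\rho G$. For $L>0$, take

$$
f(w)=L\left(\sqrt{w^2+\varepsilon^2}-\varepsilon\right),\qquad w_1=C-S. \tag{14}
$$

This function is smooth and convex, with $w^*=0$ and $f^*=0$. It satisfies $|f'(w)|\le L$ and $f(w)\ge L(|w|-\varepsilon)$.

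We first check the assumptions. Since $N=1$ and $\beta=0$, we have $g_{t,1}=g_t=\Delta_t$ and $v_t\ge g_t^2$. Therefore $|g_t|/(\sqrt{v_t}+\tau)\le1\le D$, which is Assumption 2. The same estimate in (4) gives $|w_{t+1}-w_t|\le\eta_t$. Hence, for every realization of the channel,

$$
0<C-2S\le w_t\le C,\qquad 1\le t\le T, \tag{15}
$$

and Assumption 1 holds.

By (15), the left side of (7) is at least $L(C-2S-\varepsilon)$. Since $\tilde v_T\le TL^2$, the right side is at most

$$
\frac G{\sqrt T}\left(\sqrt{\rho^2TL^2+\sigma_{\rm n}}+\tau\right)\le L\rho G+\frac{G(\sqrt{\sigma_{\rm n}}+\tau)}{\sqrt T}. \tag{16}
$$

The last term does not depend on $L$, and $C-2S-\varepsilon>\rho G$. Thus (7) fails for all sufficiently large $L$. □
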